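# Deterministic Direct Search with Gradient Signs: The Exponent of the Dimension Is 3/7

Claude

*Autonomous unpublished manuscript*

**Abstract:** The signs of the partial derivatives suffice to reduce a pattern search poll to one function evaluation. This paper determines, up to logarithmic factors, how much that information can save over a whole run of a deterministic method. The objective is an unconstrained, possibly nonconvex function of $n$ variables, with an $L$-Lipschitz gradient and initial optimality gap at most $\Delta$. Each evaluation returns the exact function value and the signs of the $n$ partial derivatives. For $T=L\Delta/\epsilon^2\ge1$, we give a deterministic method that, given $L$ and $\epsilon$, finds a point with gradient norm at most $\epsilon$ in $O(n^{3/7}T\log n)$ evaluations. We prove that every deterministic method needs at least $n^{3/7}T/\log^8n$ evaluations in the worst case, when $n$ is large and $\log^5n\le T\le n^{4/7}$. We also show that deterministic methods that see the signs but only rank the function values need $\Omega(n^{2/3}T)$ evaluations once $T$ exceeds an absolute constant.

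**Key words:** Direct search, pattern search, derivative information, gradient signs, worst case complexity, lower bounds, nonconvex optimization.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $n\ge2$, the gradient of $f$ is $L$-Lipschitz in the Euclidean norm, and $f(0)-\inf f\le\Delta$. An *evaluation* at $x$ returns $f(x)$ and the vector $\operatorname{sign}\nabla f(x)\in\{-1,0,1\}^n$. The *cost* of a method is the worst case number of evaluations until it evaluates a point with $\|\nabla f\|\le\epsilon$. Replacing $f(x)$ by $(L/\epsilon^2)f(\epsilon x/L)$ shows that the best possible cost depends only on $n$ and

$$T=L\Delta/\epsilon^2 .$$

This kind of information was brought into Generalized Pattern Search (GPS) by Abramson, Audet and Dennis [1]. They showed that a gradient approximation with the correct signs prunes the directions $\{-1,0,1\}^n$ to a single poll direction. A poll then takes one evaluation instead of $n+1$. Their convergence results are asymptotic, and they leave open whether cheaper polls make a cheaper run.

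The known bounds give little encouragement. Direct search with sufficient decrease costs $O(n^2T)$ [20, 9], and $O(nT)$ with random polling [11]. Finite differences also cost $O(nT)$. Peng, Tang and Jia [18] prove that deterministic methods using values alone need order $n\min\{T,n/\log n\}$ evaluations. Steps along the sign vector are well studied [5, 4], but under Euclidean smoothness their standard analysis again gives $O(nT)$. With exact gradients the cost is $\Theta(T)$ in high dimension [7]. Other recent work treats sign queries for box splitting methods [2] and models built from a subset of the partial derivatives [14].

We show that, for deterministic methods, the best cost $Q(n,T)$ with values and signs satisfies

$$\frac{n^{3/7}\,T}{\log^8n}\;\le\;Q(n,T)\;\le\;C\,n^{3/7}\,T\log n .\tag{2}$$

The upper bound holds for all $T\ge1$. The lower bound holds for large $n$ and $\log^5n\le T\le n^{4/7}$. It places no restriction on the trial points or on the computation performed between evaluations.

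The exponent comes from balancing two costs. Take $L=\epsilon=1$, and let $\gamma=\|\nabla f\|_1/\sqrt n$, which measures the slope along the sign vector. When $\gamma$ is small, the gradient is nearly sparse and can be reconstructed from about $n\gamma^2$ values. When $\gamma$ is larger, one can follow the sign vector and drop each coordinate whose sign changes. We show that this buys a unit decrease with about $\gamma^{-3/2}$ evaluations. The two costs agree at $\gamma=n^{-2/7}$, and the lower bound shows that this balance cannot be improved by any power of $n$.

Our method uses the sizes of differences in $f$, whereas the GPS acceptance rule only compares values. We prove that this distinction matters: a deterministic method that only ranks values pays at least a constant times $n^{2/3}T$ when $T$ is not too small.

Section 2 collects facts about sparse and spread vectors. Section 3 describes the algorithm, and Section 4 bounds its cost. Section 5 proves the lower bound in (2). Section 6 treats methods that only rank values, and Section 7 discusses what remains open.

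**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $\log$ is the natural logarithm. For a set $S$ of indices, $v_S$ agrees with $v$ on $S$ and is zero elsewhere. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For a differentiable function $\phi$, we write $\|\phi\|_*$ for the largest of $\sup|\phi|$, $\sup\|\nabla\phi\|$ and the Lipschitz constant of $\nabla\phi$. Note that $\|\phi_1\phi_2\|_*\le4\|\phi_1\|_*\|\phi_2\|_*$.

## 2 Sparse and spread vectors

The algorithm relies on the following result of Kashin [13] and of Garnaev and Gluskin [10].

**Theorem 2.1** *There is an absolute constant $C_0$ such that, for $1\le q\le n$, some matrix $B\in\mathbb R^{q\times n}$ with orthonormal rows satisfies $\|v\|\le C_0\sqrt{(1+\log n)/q}\,\|v\|_1$ whenever $Bv=0$.*

The lower bounds use two standard arguments. The first shows that a few linear measurements cannot distinguish $\mathbf 1$ from a sparse nonnegative vector.

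**Lemma 2.2** *Let $\xi_1,\dots,\xi_t\in\mathbb R^m$.*

*(i) For each $\nu\ge1$ there is a vector $w\ge0$ with $\|w\|^2\le\nu m$ and at most $m/\nu+t+1$ nonzero components, such that $w-\mathbf 1$ is orthogonal to $\mathbf 1,\xi_1,\dots,\xi_t$.*

*(ii) If $m\ge2(t+2)$, there is a unit vector orthogonal to $\mathbf 1,\xi_1,\dots,\xi_t$ whose components are all at least $-2\sqrt{t+2}/m$.*

**Proof.** The vectors $w\in[0,\nu]^m$ satisfying the $t+1$ orthogonality conditions form a polytope that contains $\mathbf 1$. A vertex has at most $t+1$ components strictly between $0$ and $\nu$. Its components sum to $m$, so at most $m/\nu$ of them equal $\nu$, and $\|w\|^2\le\nu m$. This proves (i).

For (ii), take $\nu=m$. Then $w$ has at most $t+2$ nonzero components, so

$$\|w-\mathbf 1\|^2=\|w\|^2-m\ge\frac{m^2}{t+2}-m\ge\frac{m^2}{4(t+2)}.$$

Normalize $w-\mathbf 1$. ∎

**Lemma 2.3** *For $m$ large and $1\le k\le\sqrt m$, there is a $k$-dimensional subspace $E\subset\mathbb R^m$ in which every vector $v$ has*

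- *at least $m/2$ components with $|v_i|\ge\|v\|/(40\sqrt m)$, and*
- *at most $k$ components with $|v_i|>7\|v\|\sqrt{\log m/m}$.*

**Proof.** Let $\Gamma\in\mathbb R^{m\times k}$ have independent standard normal entries. With probability at least $1-2e^{-cm}$, its singular values lie in $[\sqrt m/2,\,2\sqrt m]$ (see [8]). Take a $1/(40\sqrt m)$-net of the unit sphere of $\mathbb R^k$ with at most $m^k$ points.

For a net point $\xi$, the components of $\Gamma\xi$ are independent standard normal variables. The probability that at least $m/2$ of them are below $0.1$ in magnitude is at most $2^m(0.08)^{m/2}\le0.6^m$. The probability that at least $k$ of them exceed $3\sqrt{\log m}$ in magnitude is at most $m^k m^{-9k/2}$.

By a union bound, some $\Gamma$ satisfies the singular value bounds and avoids both events at every net point. Passing from a net point to a nearby unit vector changes each component of $\Gamma\xi$ by at most $0.05$. The range of $\Gamma$ therefore has the stated properties. ∎

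## 3 Description of the algorithm

In this section and the next, $L=\epsilon=1$. Set

$$\gamma=n^{-2/7},\qquad h=\gamma/8,\qquad h'=1/(32n).$$

We borrow the names POLL and SEARCH from GPS, but the POLL step comes first here. Trial points are not confined to a mesh.

### 3.1 The POLL step

The POLL step maintains a point $y$, a direction $d\in\{-1,0,1\}^n$, and a number $\ell$ that bounds the distance travelled. Starting from the incumbent $x$, it sets $y=x$, $d=-\operatorname{sign}\nabla f(x)$ and $\ell=0$. It then repeats three operations.

**P1 (advance).** Let $\varphi(t)=f(y+td/\sqrt n)-f(y)+\gamma t/2$. If $\varphi(1/4)\le0$, set $t=1/4$. Otherwise bisect $[0,1/4]$, keeping $\varphi\le0$ at the left endpoint and $\varphi>0$ at the right endpoint, until the interval has length at most $h$; let $t$ be its left endpoint. Set $y\leftarrow y+td/\sqrt n$ and $\ell\leftarrow\ell+t$. If $\ell\ge1/4$, the iteration ends.

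**P2 (prune).** Obtain $d^p$ from $d$ by setting to zero every component with $d_i\,\partial_if(y)\ge0$. If

$$f(y+hd^p/\sqrt n)>f(y)-\gamma h,\tag{3}$$

leave the POLL step and call the SEARCH step.

**P3 (retract).** Set $d^r=d^p-d$ and $\alpha=\gamma\sqrt n/(4\|d^r\|)$. Set $y\leftarrow y+\alpha d^r/\|d^r\|$, $\ell\leftarrow\ell+\alpha$ and $d\leftarrow d^p$. Return to P1.

All poll directions belong to the set $\{-1,0,1\}^n$ used in [1]. Stepping back in the coordinates whose signs have changed is also a feature of Rprop [19].

### 3.2 The SEARCH step

Reconstructing a sparse gradient from finite differences is a known technique; see [6]. Here no sparsity is assumed, since test (3) supplies what is needed.

Using Theorem 2.1, fix once and for all a matrix $B$ with $q=O(n\gamma^2\log n)$ orthonormal rows $B_j$ such that

$$\|v\|\le\frac{\|v\|_1}{64\gamma\sqrt n}\quad\text{whenever }Bv=0.\tag{4}$$

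If the required $q$ exceeds $n$, take $B$ to be the identity.

Let $S$ be the support of $d^p$. The SEARCH step computes

$$\zeta_j=\frac{f(y+h'(B_j)_S)-f(y)}{h'},\qquad j=1,\dots,q.$$

By linear programming it finds a vector $\hat g$, supported on $S$, such that

$$\|\hat g\|_1\le2\gamma\sqrt n,\qquad\|B\hat g-\zeta\|_\infty\le h'/2.\tag{5}$$

### 3.3 The complete algorithm

**Direct search with gradient signs**

- INITIALIZATION: Set $x=0$.
- POLL: Run P1–P3 from $x$.
- SEARCH: If it is called, compute $\hat g$. If $\|\hat g\|\le1/2$, stop and return $y$. Otherwise set $y\leftarrow y-\hat g/2$.
- UPDATE: Set $x\leftarrow y$ and begin a new iteration.

## 4 The cost of the algorithm

The first lemma bounds the decrease achieved by a poll in two ways. The second bound says that a poll with many interruptions must achieve a large decrease.

**Lemma 4.1** *Operation P3 is well defined. A POLL step that executes it $J$ times and ends with the value $\ell$ decreases $f$ by at least*

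$$\max\{\gamma\ell/8,\ \gamma^2J^2/32\}.$$

**Proof.** Operation P1 decreases $f$ by at least $\gamma t/2$.

Suppose that P3 is reached, and put $g=\nabla f(y)$. Since $\ell<1/4$, the preceding P1 ended by bisection. The derivative $\varphi'$ is 1-Lipschitz and is positive somewhere in the last interval, so $\varphi'(t)\ge-h$. Hence

$$g^Td/\sqrt n\ge-\gamma/2-h.$$

Inequality (3) is false, which gives $g^Td^p/\sqrt n\le-\gamma+h/2$. Subtracting, we obtain

$$g^Td^r\le-\gamma\sqrt n/4.$$

Thus $d^r\ne0$, and the slope along $d^r/\|d^r\|$ is at most $-\alpha$. Operation P3 therefore decreases $f$ by at least

$$\frac{\alpha^2}2=\frac{\gamma^2n}{32\|d^r\|^2}.$$

Since $\alpha\ge\gamma/4$, this is at least $\gamma\alpha/8$, and the first bound follows.

The vectors $d^r$ used in one poll have disjoint supports. Hence $J\le n$ and $\sum\|d^r\|^2\le n$. The Cauchy–Schwarz inequality gives $\sum\|d^r\|^{-2}\ge J^2/n$, which proves the second bound. ∎

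**Lemma 4.2** *When the SEARCH step is called, system (5) is feasible. If the algorithm stops, then $\|\nabla f(y)\|\le1$. Otherwise the SEARCH step decreases $f$ by at least $1/16$.*

**Proof.** Put $g=\nabla f(y)$. Let $G(\tau)$ be the gradient along the polygonal path followed from $x$ to $y$, parametrized by arc length. This path has length at most $\ell<1/4$.

For each $i\notin S$, the component $G_i$ vanishes somewhere on the path, so $|g_i|\le\int|G_i'|$. Minkowski's inequality yields

$$\|g-g_S\|\le\int\|G'\|\le1/4 .$$

By the definition of $d^p$ and by (3),

$$\|g_S\|_1=-g^Td^p\le\sqrt n\,(\gamma+h/2)\le2\gamma\sqrt n .$$

Each $\zeta_j$ differs from $(Bg_S)_j$ by at most $h'/2$. Thus $g_S$ satisfies (5).

Let $v=\hat g-g_S$. Then $\|v\|_1\le4\gamma\sqrt n$ and $\|Bv\|\le\sqrt n\,h'$. Apply (4) to $v-B^TBv$ and use $\gamma\sqrt n\ge1$ to obtain

$$\|v\|\le\sqrt n\,h'+\frac{4\gamma\sqrt n+nh'}{64\gamma\sqrt n}\le\frac18 .$$

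If $\|\hat g\|\le1/2$, then $\|g\|\le1/2+1/8+1/4<1$. Otherwise $g^T\hat g=g_S^T\hat g\ge\frac34\|\hat g\|^2$, and

$$f(y-\hat g/2)\le f(y)-\tfrac38\|\hat g\|^2+\tfrac18\|\hat g\|^2\le f(y)-\tfrac1{16}.\qquad∎$$

**Theorem 4.3** *For $T\ge1$, the algorithm stops at a point with $\|\nabla f\|\le\epsilon$ after at most $Cn^{3/7}T\log n$ evaluations.*

**Proof.** An iteration that does not stop either reaches $\ell\ge1/4$ or makes a successful SEARCH step. If it executes P3 exactly $J$ times, Lemmas 4.1 and 4.2 show that it decreases $f$ by at least

$$\frac1{32}\max\{\gamma,\gamma^2J^2\}\ \ge\ \frac{\gamma^{3/2}(J+1)}{64}.$$

The total decrease is at most $T$, so the algorithm stops. In the last iteration, Lemma 4.1 gives $J\le\sqrt{32T}/\gamma$.

Altogether P1 is executed $O(\gamma^{-3/2}T)$ times, and each pass through P1–P3 takes $O(\log n)$ evaluations. There are at most $16T+1$ SEARCH steps, each taking $O(n\gamma^2\log n)$ evaluations. Finally, $\gamma^{-3/2}=n\gamma^2=n^{3/7}$. ∎

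## 5 A lower bound for all deterministic methods

We use resisting oracles in the sense of Nemirovski and Yudin [17]. An *adversary* receives a prescribed number of query points, one at a time. It answers each with a value and a sign vector before seeing the next. At the end it *exhibits* a function whose values and gradient signs agree with all of its answers.

The construction has four stages.

1. We build a bounded function of curvature $O(K^2)$ whose slope is spread over many coordinates, but which resists $K$ queries.
2. We chain $K^2$ copies and divide by $K^2$. The result resists $K^3$ queries, although its gradient is small.
3. Without changing any answer, we make the gradient large at every query. This is possible when $K^7$ is somewhat below the dimension.
4. A second chain supplies the factor $T$.

### 5.1 Cutoff functions

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $\sigma(b)=b\,\psi(b/6)$, so that $|\sigma|\le6$ and $\sigma(b)=b$ on $[-3,3]$.

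Fix also a smooth nonincreasing function $\omega$ with

$$\omega=0\ \text{ on }[-1,1],\qquad\omega'(b)=-1\ \text{ for }2\le|b|\le15,\qquad\omega'(b)=0\ \text{ for }|b|\ge16.$$

If $u\ge0$ has an $A$-Lipschitz gradient, then $\|\nabla u\|^2\le2Au$. The chain rule then gives

$$\|\nabla(\psi\circ u)\|\le C\sqrt A,\qquad\nabla(\psi\circ u)\text{ is }CA\text{-Lipschitz}.\tag{6}$$

The next lemma uses the regularization of Lasry and Lions [15].

**Lemma 5.1** *For a nonempty finite set $Y$ in a Euclidean space and $\rho>0$, there is a function $\beta_{Y,\rho}$ with values in $[0,1]$ that equals $1$ on $Y$ and vanishes at distance $\rho$ or more from $Y$. Its gradient has norm at most $C/\rho$ and is $C/\rho^2$-Lipschitz.*

**Proof.** Let $u(x)=\sup_z\{\operatorname{dist}(z,Y)^2-2\|x-z\|^2\}$. Then $\operatorname{dist}(x,Y)^2\le u(x)\le2\operatorname{dist}(x,Y)^2$. The function $u+2\|\cdot\|^2$ is a supremum of affine functions and so is convex. Moreover,

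$$u(x)-2\|x\|^2=\sup_z\big\{[\operatorname{dist}(z,Y)^2-\|z\|^2]-\|z-2x\|^2\big\}$$

is concave, because the expression in braces is jointly concave. Hence $\nabla u$ is 4-Lipschitz. Take $\beta_{Y,\rho}=\psi(u/\rho^2)$ and apply (6). ∎

### 5.2 A slope that is hard to follow

The first adversary reveals a new sparse obstacle at each query. It plays the role of the smoothed maximum of affine functions in [17, 12]. We replace the maximum by a recursion that keeps the function bounded. Put $c_1=1/(6\max|\psi'|)$.

**Lemma 5.2** *Let $K\ge1$ and $m\ge8K(K+1)$. There is an adversary for $K$ queries in $\mathbb R^m$ that exhibits a function $P$, together with a function $\chi$ and a set $I$ of at least $m/2$ indices, such that:*

*(i) $|P|\le7$, $\|P\|_*\le CK^2$, $0\le\chi\le c_1$ and $\|\chi\|_*\le C$;*

*(ii) $\chi$ vanishes at all the queries;*

*(iii) wherever $\chi<c_1$, we have $\partial_iP=-1/\sqrt m$ and $|\partial_i\chi|\le1/(6\sqrt m)$ for all $i\in I$.*

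**Proof.** Let $r=\mathbf 1/\sqrt m$. On receiving the query $y_t$, apply Lemma 2.2(i) with $\nu=8K$ and divide by $\sqrt m$. This gives a vector $a_t$ with at most $m/(4K)$ nonzero components such that

$$\|a_t\|^2\le8K,\qquad a_t^Ty_s=r^Ty_s\quad(s\le t).$$

After the last query, use $\nu=8$. This gives $a_*$ with at most $m/4$ nonzero components, with $\|a_*\|^2\le8$, and with $a_*^Ty_s=r^Ty_s$ for all $s$. Let $I$ be the complement of the supports of $a_1,\dots,a_K,a_*$.

Define $V_{K+1}(y)=a_*^Ty$ and, for $l=K,\dots,1$,

$$V_l(y)=V_{l+1}(y)+\frac1K\tanh\!\big(K(a_l^Ty-V_{l+1}(y))\big).$$

With $\kappa(y)=(r-a_*)^Ty$, put

$$P=V_1-V_{K+1}-\sigma(\kappa),\qquad\chi=c_1(1-\psi(\kappa)).$$

Let $\tau_l\in(0,1]$ be the value of $\tanh'$ in the $l$-th formula. Then

$$\nabla V_l=\tau_la_l+(1-\tau_l)\nabla V_{l+1},\tag{7}$$

so $\|\nabla V_l\|^2\le8K$ for every $l$. Since $|\tanh''|\le2\tanh'$, a second differentiation gives

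$$\|\nabla^2V_l\|\le(1-\tau_l)\|\nabla^2V_{l+1}\|+64K^2\tau_l .$$

By induction, $\|\nabla^2V_1\|\le64K^2$. Also $|V_1-V_{K+1}|\le1$ and $\|r-a_*\|\le4$. This proves (i).

We have $\kappa(y_t)=0$, which gives (ii). Where $\chi<c_1$, we have $|\kappa|<1$, and so

$$P=V_1-r^Ty,\qquad\nabla P=\nabla V_1-r.\tag{8}$$

By (7), $\nabla V_1$ vanishes on $I$. This and the choice of $c_1$ give (iii).

It remains to check that the adversary can answer in time. At $y_t$, all the numbers $a_l^Ty_t$ with $l\ge t$ equal $a_*^Ty_t=r^Ty_t$. Hence $V_t(y_t)=r^Ty_t$, $\tau_t=1$ and $\nabla V_t(y_t)=a_t$. By the recursion and (8), $P(y_t)$ and $\nabla P(y_t)$ are determined by $a_1,\dots,a_t$. ∎

### 5.3 Chaining adversaries

The following device is a variant of the chains of Carmon, Duchi, Hinder and Sidford [7], with a selector of the kind used in [3]. For $b\in\mathbb R^M$, define

$$\Theta_j(b)=\psi(b_j/6)\ \psi\Big(\sum_{i<j}\psi(b_i/14)\Big),\qquad j=1,\dots,M.$$

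The inner sum is nonnegative and has a bounded diagonal Hessian, so (6) gives $\|\Theta_j\|_*\le C$. If $\Theta_j(b)\ne0$, then $|b_j|<6$, and $|b_i|>7$ for all $i<j$. Thus the supports of the functions $\Theta_j$ are at distance at least $1$ from one another.

**Lemma 5.3** *Suppose an adversary for $N$ queries in a variable $y$ always exhibits a function $P$, with a companion $\chi$ that vanishes at the queries. Suppose that $|P|\le7$, $0\le\chi\le1$ and $\|P\|_*,\|\chi\|_*\le A$, where $A\ge1$. Let $H\ge1$, and let $E$ be a subspace, of dimension at least $M(N+1)$, of the space of a second variable $z$.*

*Then there is an adversary for $MN$ queries in $(y,z)$ that exhibits*

$$\Phi(y,z)=H\sum_{j=1}^M\omega(b_j)+\sum_{j=1}^M\Theta_j(b)\,[P_j(y)-\chi_j(y)\sigma(b_j)],\qquad b_j=u_j^Tz.$$

*Here $u_1,\dots,u_M\in E$ are orthonormal, and each pair $(P_j,\chi_j)$ comes from a run of the given adversary. Moreover:*

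*(i) $|\Phi|\le CHM$, $\|\nabla\Phi\|\le C(H\sqrt M+A)$, and $\nabla\Phi$ is $C(H+A)$-Lipschitz.*

*(ii) $\nabla_z\Phi$ belongs to $E$ and differs from $H\sum_j\omega'(b_j)u_j$ by a vector of norm at most $C$.*

*(iii) At each query, either $\|\nabla_z\Phi\|\ge H-C$, or there is an index $j$ with $|b_j|<2$ such that, throughout the open unit ball around the query,*

$$\Phi=H\sum_i\omega(b_i)+P_j(y)-\chi_j(y)\,b_j.\tag{9}$$

**Proof.** Divide the queries into $M$ phases of length $N$. In phase $j$, pass their $y$-parts to a fresh copy of the given adversary. At the end of the phase, fix $P_j$ and $\chi_j$. Then choose a unit vector $u_j\in E$ orthogonal to the earlier $u_i$ and to the $z$-parts of all queries so far.

At a query of phase $j$ we will have $b_i=0$ for all $i\ge j$. Near such a query, $\omega(b_i)=0$ for $i\ge j$, $\Theta_i=0$ for $i>j$, and $\Theta_j$ depends only on $b_1,\dots,b_{j-1}$. The product $\chi_j\sigma(b_j)$ has zero value and zero gradient at the query, since both factors vanish there.

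Consequently $\Phi$ and $\nabla_z\Phi$ are determined by $P_j(y)$ and the objects already fixed. If $\Theta_j>0$, then $\nabla_y\Phi=\Theta_j\nabla P_j(y)$, whose signs are supplied by the given adversary. If $\Theta_j=0$, then $\nabla_y\Phi$ is determined by the objects already fixed. So every query can be answered.

Near any point, at most one term of the second sum is nonzero. This gives (i) and (ii).

If $2\le|b_i|\le15$ for some $i$, then (ii) gives the first alternative in (iii). Otherwise, let $j$ be the first index with $|b_j|<2$. Such an index exists because $b_M=0$ at every query. Throughout the unit ball we have $|b_j|<3$, and $|b_i|>14$ for $i<j$. There $\Theta_j=1$ and $\sigma(b_j)=b_j$, which gives (9). ∎

### 5.4 Raising the gradient without changing the answers

From now on, $m$ is sufficiently large, and

$$\Lambda=\log m,\qquad K=\big\lfloor(m/\Lambda^9)^{1/7}\big\rfloor,\qquad N=K^3.$$

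We first produce a function with a small gradient, many of whose signs are stable near each query.

**Proposition 5.4** *There is an adversary for $N$ queries in $\mathbb R^{2m}$ that exhibits a function $f_0$ with $\|f_0\|_*\le C\Lambda$ and $\|\nabla f_0\|\le1/2$, and with the following property. For each query $x$, there are a set $I_x$ of at least $m/4$ indices and signs $s_i\in\{-1,1\}$ such that*

$$s_i\,\partial_if_0(x')\ \ge\ \mu:=\frac{c}{\Lambda^3K^2\sqrt m}\tag{10}$$

*for all $i\in I_x$ and all queries $x'$ with $\|x'-x\|\le2\Lambda$.*

**Proof.** Apply Lemma 5.3 to the adversary of Lemma 5.2, with $M=K^2$ and $H=\Lambda$. Take for $E\subset\mathbb R^m$ the subspace of Lemma 2.3 of dimension $2N$. Let $x=(y,z)$ be a query, and let $x'$ range over the queries within distance $\Lambda^{-2}$ of $x$. We claim that there are at least $m/4$ indices $i$, and signs $s_i$, with

$$s_i\partial_i\Phi(x')\ge c/\sqrt m\quad\text{for all such }x'.\tag{11}$$

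Write $g=\nabla_z\Phi(x)$ and $g'=\nabla_z\Phi(x')$. There are three cases.

*Case 1: (9) holds and $\chi_j(y)\le c_1/2$.* Then $\chi_j<c_1$ and $|b_j|<3$ at $x'$. By Lemma 5.2(iii), $\partial_i\Phi(x')\le-1/(2\sqrt m)$ on the index set attached to $P_j$. This proves (11).

*Case 2: (9) holds and $\chi_j(y)>c_1/2$.* Then

$$u_j^Tg=H\omega'(b_j)-\chi_j(y)\le-c_1/2 .$$

By (9), $\|g'-g\|\le CH\Lambda^{-2}$.

*Case 3: $\|g\|\ge H-C$.* By Lemma 5.3(ii), $\|g'-g\|\le CH\Lambda^{-2}+C$.

In Cases 2 and 3, therefore, $\|g\|\ge c$ and $\|g'-g\|\le C\|g\|/\Lambda$. Both $g$ and $g'-g$ belong to $E$. At least $m/2$ components of $g$ have magnitude at least $\|g\|/(40\sqrt m)$. For each $x'$, all but $2N$ components of $g'-g$ have magnitude at most

$$7\sqrt{\Lambda/m}\cdot\frac{C\|g\|}\Lambda\le\frac{\|g\|}{80\sqrt m}.$$

Discarding the exceptional indices for all $x'$ removes at most $2N^2\le m/4$ indices. This proves (11), with $s_i=\operatorname{sign}g_i$.

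Now rescale the queries and answers so that the exhibited function is

$$f_0(x)=K^{-2}\,\Phi\big(x/(2\Lambda^3)\big).$$

The bounds on $f_0$ follow from Lemma 5.3(i) with $A=CK^2$, and (10) follows from (11). ∎

The next step is where the exponent is determined.

**Proposition 5.5** *There is an adversary for $N$ queries in $\mathbb R^{2m}$ that exhibits a function $G$ with $\|G\|_*\le C\Lambda$ and with $\|\nabla G\|\ge1/2$ at every query.*

**Proof.** Answer as in Proposition 5.4, and let $X$ be the set of queries. We modify $f_0$ after the last answer.

We first split $X$ into clusters by the ball growing procedure familiar from graph decompositions [16]. The procedure runs in rounds. At the start of a round, every point not yet in a cluster is available.

Choose an available point $x$, and let $X_l$ be the set of available points within distance $2l$ of $x$. Take the first $l\ge0$ with $|X_{l+1}|\le2|X_l|$; then $l\le\log_2N$. Declare $X_l$ a cluster with center $x$, and make all of $X_{l+1}$ unavailable for the rest of the round. Repeat until no point is available.

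Clusters from the same round are more than $2$ apart. Each round clusters at least half of the remaining points, so there are at most $1+\log_2N\le\Lambda$ rounds. For a cluster $Y$, put $\beta_Y=\beta_{Y,1}$. Every point lies in the supports of at most $\Lambda$ of these functions. The support of $\beta_Y$ lies within distance $2\Lambda$ of the center of $Y$.

Next we choose a unit vector $v_Y$ for each cluster in turn. Let $x$ be the center of $Y$, and let $I_x$ and $s_i$ be as in Proposition 5.4. Apply Lemma 2.2(ii) in the coordinates $I_x$, after multiplying the $i$-th coordinate by $s_i$. We obtain a unit vector $v_Y$ supported on $I_x$ and orthogonal to $X$ and to the vectors already chosen. There are fewer than $2N$ such conditions, so

$$s_i(v_Y)_i\ge-16\sqrt N/m\qquad(i\in I_x).\tag{12}$$

Define

$$G(x)=f_0(x)+\sum_Y\beta_Y(x)\sin(v_Y^Tx).$$

Then $\|G\|_*\le C\Lambda$. At a query $x'$, all the sines vanish, so

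$$G(x')=f_0(x'),\qquad\nabla G(x')=\nabla f_0(x')+\sum_Y\beta_Y(x')\,v_Y .$$

The vectors $v_Y$ are orthonormal and one of the coefficients equals $1$. Hence $\|\nabla G(x')\|\ge1/2$.

Finally, consider a component $i$ to which some term of the last sum contributes. For every such term, (10) shows that $s_i$ is the sign of $\partial_if_0(x')$ and that $|\partial_if_0(x')|\ge\mu$. By (12), the terms together reduce $s_i\partial_if_0(x')$ by at most $16\Lambda\sqrt N/m$. Now

$$\frac{16\Lambda\sqrt N}{m\,\mu}\le\frac{C\Lambda^4K^{7/2}}{\sqrt m}\le\frac C{\sqrt\Lambda}<1 .$$

No sign changes, and so $G$ agrees with all the answers. ∎

### 5.5 The lower bound

**Theorem 5.6** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $\log^5n\le T\le n^{4/7}$. For every deterministic method there is an instance of (1) on which $\|\nabla f\|>\epsilon$ at each of the first $n^{3/7}T/\log^8n$ evaluations.*

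**Proof.** Let $m=\lfloor n/3\rfloor$. Divide the function of Proposition 5.5 by $C\Lambda$. This gives an adversary that exhibits $P$ with $\|P\|_*\le1$ and with $\|\nabla P\|\ge\lambda$ on its set $X$ of queries, where $\lambda=c/\Lambda\le1$. Put

$$\chi=c_2\lambda^2\,(1-\beta_{X,\lambda/2}).$$

By Lemma 5.1, the absolute constant $c_2>0$ can be chosen so that $\|\chi\|_*\le1$ and $\|\nabla\chi\|\le\lambda/8$.

Let $M\ge1$ satisfy $M(N+1)\le m$. Apply Lemma 5.3 with $E=\mathbb R^{n-2m}$, and with $H$ an absolute constant large enough that $H-C\ge1$ in part (iii). We bound the gradient of $\Phi$ from below at an arbitrary query.

In the first alternative of Lemma 5.3(iii), the gradient has norm at least $1$. Suppose instead that (9) holds. If $y$ is within $\lambda/2$ of a query used to build $P_j$, then

$$\|\nabla_y\Phi\|=\|\nabla P_j-b_j\nabla\chi_j\|\ge\lambda/2-\lambda/4 .$$

If it is not, then $\chi_j(y)=c_2\lambda^2$, and

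$$u_j^T\nabla_z\Phi=H\omega'(b_j)-\chi_j(y)\le-c_2\lambda^2 .$$

Thus $\|\nabla\Phi\|>c\Lambda^{-2}$ at all $MN$ queries. The gradient of $\Phi$ is $C$-Lipschitz, and $\Phi(0)-\inf\Phi\le CM$. After rescaling, $\Phi$ is an instance of (1) for the given $L,\Delta,\epsilon$, provided that $CM\Lambda^4\le T$.

Take $M=\lfloor cT/\Lambda^4\rfloor$. For large $n$, the assumptions on $T$ ensure that $M\ge1$ and $M(N+1)\le m$. Since the method is deterministic, it makes the same queries on the exhibited function as it did against the adversary. Their number is

$$MN\ge c\,T\,n^{3/7}\Lambda^{-4-27/7}\ge\frac{n^{3/7}T}{\log^8n}.\qquad∎$$

Theorems 4.3 and 5.6 together establish (2).

## 6 Methods that only rank function values

Suppose now that a method sees the gradient signs, but learns only how the function values at its trial points are ordered. This covers the algorithm of [1] with an empty SEARCH step, when it polls the sign direction $d^{(\infty)}$ or the pruned coordinate directions. It also covers any deterministic SEARCH step that uses the same information.

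**Theorem 6.1** *There are absolute constants $c,T_0>0$ such that, for $T\ge T_0$, every deterministic method of this kind has cost at least $c\,n^{2/3}T$.*

**Proof.** Let $r=\mathbf 1/\sqrt n$, and answer $N$ queries as for the linear function $r^Tx$. For each integer $j$, let $Y_j$ be the set of queries with $|r^Tx-j|<1$. Put

$$N_j=|Y_j|,\qquad\gamma_j=\min\{1,\,4\sqrt{N_j/n}\}.$$

Note that $\sum_jN_j\le2N$.

Choose vectors $v_j$ in increasing order of $j$. If $0<\gamma_j<1$, Lemma 2.2(ii) gives a unit vector $v_j$ orthogonal to $r$, to $Y_j$ and to $v_{j-1}$, with all components at least $-\gamma_j/\sqrt n$. Otherwise put $v_j=0$. Define

$$p(s)=e^{-|s|}+\max_j\max_{x\in Y_j}\max\{0,\ 2\gamma_j-|s-r^Tx|\},$$

$$f(x)=\int_0^{r^Tx}p(s)\,ds+\sum_j\psi(r^Tx-j)\sin(v_j^Tx).$$

The function $p$ is positive and 2-Lipschitz. At most two terms of the sum are nonzero at any point, so $\nabla f$ is $C$-Lipschitz.

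At a query the sum vanishes. The values of $f$ are therefore ordered as those of $r^Tx$, and

$$\nabla f(x)=p(r^Tx)\,r+\sum_j\psi(r^Tx-j)\,v_j .$$

Every component of this vector is positive, because $p(r^Tx)>2\gamma_j$ for each of the at most two contributing indices. Hence $f$ agrees with all the answers.

For an integer $j$ nearest to $r^Tx$, we have $\psi(r^Tx-j)=1$. If $\gamma_j<1$, then $v_j^T\nabla f(x)=1$. If $\gamma_j=1$, then $r^T\nabla f(x)\ge2$. In both cases $\|\nabla f(x)\|\ge1$.

The points of $Y_j$ contribute to $\int_{\mathbb R}p$ at most

$$\min\{4N_j\gamma_j^2,\ 12\gamma_j\}\le64\min\{N_j^2/n,\ \sqrt{N_j/n}\}\le64N_j\,n^{-2/3}.$$

The last step uses $\min\{a,b\}\le a^{1/3}b^{2/3}$. It follows that $f(0)-\inf f\le4+128Nn^{-2/3}$. Take $\epsilon=1/2$ and $N=\lfloor c\,n^{2/3}T\rfloor$, and rescale. ∎

## 7 Discussion

For deterministic methods, in the range of Theorem 5.6, gradient signs reduce the dimension factor in the cost of smooth nonconvex optimization from $n$ to $n^{3/7}$, up to logarithms. The rough derivative information proposed in [1] can thus save a power of the dimension over a whole run, although it cannot remove the dimension altogether. Theorem 6.1 shows that the full saving requires more than comparisons of function values.

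Several questions remain. Both lower bounds choose the function after seeing the queries, so they say nothing about randomized methods. We have not determined the exact exponent for methods that only rank values, nor the cost when $T$ exceeds $n^{4/7}$. The algorithm assumes exact values, exact signs and a known Lipschitz constant, and we make no claim about its practical performance. Extending (2) to the linearly constrained problems of [1] is also open.
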